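# Latin hypercube designs that can be sliced at will

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sliced Latin hypercube design is normally built after the run sizes of its slices are known. We ask which designs can be fixed first and partitioned afterwards into Latin hypercube slices of any requested sizes. For midpoint designs we determine them up to a bounded number of runs: they are the designs that lie on the diagonals of the cube. Limiting the requests helps little. If a midpoint design with $n$ runs and $p$ factors serves all requests with slices of at most $n/d$ runs, then only $O(pd^5)$ of its runs are off the diagonals. An approximate version holds for all Latin hypercube designs. In the other direction, we construct asymptotically uniform designs that serve all requests with slices of at most $M$ runs whenever $M^2\log M=o(n)$.

## 1 Introduction

Latin hypercube designs (McKay et al., 1979) are a standard choice of inputs for computer experiments. Call $(0,1/m],\dots,((m-1)/m,1]$ the *$m$-bins*. A design with $n$ runs and $p$ columns is a Latin hypercube design if every column puts one entry, or *level*, in every $n$-bin. It is a *midpoint* design if its levels are $(i-1/2)/n$ for $i=1,\dots,n$. Stein (1987) quantified the variance reduction that this stratification brings.

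Qian (2012) introduced Latin hypercube designs that split into Latin hypercube slices of equal size, so that each batch of an experiment is itself stratified. Xie et al. (2014) and Sun et al. (2014) gave designs that split into equal slices in several nested ways. Kong et al. (2018) allowed unequal slices by relaxing the stratification of the whole design. Xu et al. (2019) constructed sliced Latin hypercube designs for every list of run sizes, and Zhang et al. (2019) searched among such designs for space-filling ones.

In all of this work the design depends on the slice sizes. These sizes may be unknown when the design is chosen, for instance because they reflect which computers turn out to be free. Call a Latin hypercube design with $n$ runs *$M$-sliceable* if, for all positive integers $n_1,\dots,n_t\le M$ with sum $n$, its runs can be partitioned into Latin hypercube designs of sizes $n_1,\dots,n_t$. For $M=n$ we say that the design can be *sliced at will*.

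Xu et al. (2019) proved that the one-dimensional midpoint design can be sliced at will, and remarked that some other one-dimensional designs cannot. In two dimensions, every Latin hypercube design splits into slices of a common size $m$ whenever $m$ divides $n$. This is König's edge-colouring theorem, since the runs are the edges of a regular bipartite multigraph on the $m$-bins of the two columns. These facts suggest that a good design in several dimensions might be sliceable at will.

In this paper we show that the diagonals of the cube are essentially the only possibility, even if every slice is a vanishing fraction of the design. We also show that uniform designs become possible when the slices are somewhat smaller than $\sqrt n$. We know of no earlier study of this question for $p\ge2$.

Section 2 constructs designs that can be sliced at will. Section 3 shows that there are essentially no others. Section 4 treats small slices, and Section 5 concludes. The proofs are in the appendix.

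## 2 Construction

Call a run $(x_1,\dots,x_p)$ *diagonal* if $|x_1-1/2|=\dots=|x_p-1/2|$. Such a run lies on a segment joining opposite corners of the cube. A *diagonal design* is a midpoint Latin hypercube design all of whose runs are diagonal.

For each level $z<1/2$, a diagonal design has a pair of runs that takes the two values $z$ and $1-z$ in every column. If $n$ is odd, it also contains the centre of the cube. Up to the order of the runs there are $2^{(p-1)\lfloor n/2\rfloor}$ diagonal designs. The following steps slice any of them into sizes $n_1,\dots,n_t$.

- **Step 1:** For each $j$ and $h=1,\dots,\lfloor n_j/2\rfloor$, list the open interval $((h-1)/n_j,h/n_j)$ as belonging to slice $j$.
- **Step 2:** Sort the slices of odd size by decreasing size. If $n$ is odd, give the centre to the first of them and set that slice aside. Pair off the others in order. For each pair $(j,j')$ with $n_j\ge n_{j'}$, list $(1/2-1/(2n_j),1/2)$ as an interval shared by $j$ and $j'$.
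- **Step 3:** Match the levels $z<1/2$ one-to-one with listed intervals that contain them. If the interval of $z$ belongs to one slice, give both runs of the pair to that slice. If it is shared, give one run to each of the two slices.

**Example 1.** Let $(n_1,n_2,n_3)=(3,3,1)$. Step 1 lists $(0,1/3)$ for slice 1 and again for slice 2. Step 2 gives the centre to slice 1 and lets slices 2 and 3 share $(1/3,1/2)$. Step 3 matches $1/14$, $3/14$ and $5/14$ with these three intervals.

**Proposition 1.** *The matching in Step 3 always exists.*

**Theorem 1.** *Every diagonal design can be sliced at will.*

## 3 Rigidity

With unequal run sizes, a level can be forced into a particular slice. Two coordinates of one run may then make conflicting demands.

**Example 2.** Consider a midpoint design with $n=16$ and the sizes $(9,6,1)$. The bin $(2/9,1/3]$ contains only the level $9/32$, so that level must go to the first slice. The bin $(1/6,1/3]$ contains only $7/32$ and $9/32$, so $7/32$ must go to the second slice. Hence no such design containing the run $(7/32,9/32)$ can be sliced at will.

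Our main result shows that nearly every run off the diagonals is ruled out by some request, even when only small slices are requested. Below, $p\ge2$, $d$ is an integer with $1\le d\le n$, and $C$ is an absolute constant.

**Theorem 2.** *An $(n/d)$-sliceable midpoint Latin hypercube design has at most $C(p-1)d^5$ runs that are not diagonal.*

The bound does not depend on $n$. By changing at most twice that many runs we obtain a diagonal design. Thus a midpoint design that serves all requests with slices of at most $n/100$ runs, say, is within $O(p)$ runs of one that serves every request.

**Remark 1.** Exceptional runs do occur. Let $n\ge4$, take two identical midpoint columns, and interchange the two smallest levels in the second column. Given any sizes, slice the first column by Theorem 1. If all $n_j\le2n/3$, the two smallest levels lie in the first bin of every slice, so the interchange is harmless.

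Otherwise, say $n_1>2n/3$. Slice 1 contains the smallest level and exactly one of the next two. Those two levels share a bin of every slice, so we may assume that slice 1 contains the two smallest levels. The interchange is again harmless, and the design can be sliced at will.

Moving the levels away from the midpoints does not remove the obstruction.

**Theorem 3.** *In any $(n/d)$-sliceable Latin hypercube design, all but at most $C(p-1)d^{7/2}n^{1/2}$ runs satisfy*
$$\big|\,|x_l-1/2|-|x_1-1/2|\,\big|\le Cd^2/n,\qquad l=2,\dots,p.$$

**Remark 2.** The function $(|x_1-1/2|-|x_2-1/2|)^2$ has integral $1/24$. Its average over an $M$-sliceable design tends to zero if $M/n^{6/7}\to\infty$, and for midpoint designs already if $M/n^{4/5}\to\infty$. Such designs are therefore not even consistent for numerical integration.

## 4 Small slices

We now construct uniform designs for smaller $M$. Fix $p$ and an integer $K\ge2$, and put
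$$q=K^p,\qquad m_0=12Kq,\qquad Q=m_0!.$$

- **Step 1:** For $2\le i\le n/Q$ and $h=0,\dots,Q-1$, let $z(i,h)=(i+\lfloor hn/Q\rfloor-1/2)/n$. These are distinct midpoint levels, and $z(i,h)\in(h/Q,(h+1)/Q)$. Read the second argument of $z$ modulo $Q$.
- **Step 2:** For each such $i$, let $s_1,\dots,s_p$ be the last $p$ digits of $i$ in base $K$. Form the *group* $G_i$ of the $Q$ runs
$$\big(z(i,h+s_1Q/K),\dots,z(i,h+s_pQ/K)\big),\qquad h=0,\dots,Q-1.$$
- **Step 3:** For each unused midpoint level $z$, add the run $(z,\dots,z)$. There are fewer than $2Q$ such levels.

Each group has the same set of levels in all columns, so the result is a midpoint Latin hypercube design. The groups with $q\mid i$ lie on the main diagonal. They make up a fraction of about $1/q$ of the design and are used to complete the slices.

**Theorem 4.** *Let $M=M_n\ge2$ be integers with $M^2\log M=o(n)$. For fixed $p$ and $K$ and all large $n$, the above design is $M$-sliceable, and each of the $K^p$ products of $K$-bins contains $n/K^p+O(1)$ runs. Consequently, there are $M_n$-sliceable midpoint designs whose empirical distributions converge to the uniform distribution on $[0,1]^p$.*

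**Remark 3.** The uniformity in Theorem 4 concerns the whole design. For the slices we claim only the Latin hypercube property.

## 5 Conclusion

The freedom to slice a midpoint design at will extends beyond one dimension only for designs that are diagonal apart from a bounded number of runs. For an asymptotically uniform midpoint design, the largest possible cap on the slice sizes lies between $n^{1/2-o(1)}$ and $O(n^{4/5})$. We have not determined the exponent or listed the exceptional runs. Our constants are very large, so Theorems 2–4 are asymptotic statements, although Example 2 shows the obstruction at sixteen runs.

## Appendix: Proofs

Let $\|x\|$ denote the distance from $x$ to the nearest integer, and $|I|$ the length of an interval $I$. Bins of different slices are counted separately.

We twice use Hall's theorem to match intervals with points that they contain. It suffices to check that each connected component of a union of the intervals contains at least as many points as intervals.

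### A.1 Diagonal designs

**Lemma 1.** *Let $n=\sum_jn_j$ and $0\le u<v\le1$. The number $N$ of bins of the slices whose interiors lie in $(u,v)$ is at most the number of midpoint levels in $(u,v)$.*

**Proof.** Slice $j$ contributes at most $n_j(v-u)$ bins, so $N\le\lfloor n(v-u)\rfloor$. The interval contains at least that many levels, unless $u$ and $v$ are both levels, when it contains $n(v-u)-1$. In that case $N=n(v-u)$ would make every $n_ju$ an integer. Then $nu$ would be an integer, which is false for a level. ∎

**Proof of Proposition 1.** There are $\lfloor n/2\rfloor$ listed intervals and as many levels below $1/2$. Consider $(u,v)\subset(0,1/2)$. If $v<1/2$, it contains no shared interval, and Lemma 1 gives Hall's condition.

Let $v=1/2$, and let $\varepsilon\in\{0,1\}$ be the parity of $n$. Suppose $(u,1/2)$ contains $P$ levels and $F$ intervals from Step 1. Suppose $s$ slices of odd size have the interior of their central bin in $(u,1-u)$. Lemma 1 for $(u,1-u)$ gives $2F+s\le2P+\varepsilon$.

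These $s$ slices come first in the order of Step 2, so $(u,1/2)$ contains $\lceil(s-\varepsilon)/2\rceil$ shared intervals. Since $P-F$ is an integer, $F+\lceil(s-\varepsilon)/2\rceil\le P$. ∎

**Proof of Theorem 1.** A pair matched with $((h-1)/n_j,h/n_j)$ fills bins $h$ and $n_j+1-h$ of slice $j$ in every column. Each slice of odd size receives one further run, either the centre or a run from a shared interval. All coordinates of that run lie in the central bin of the slice. ∎

### A.2 Rigidity

The next lemma is a quantitative form of Kronecker's approximation theorem. Results of this kind, and their proof by trigonometric polynomials, are classical; see Gonek and Montgomery (2016). We prove the version we need, in which $z$ occurs only with coefficient one.

**Lemma 2.** *Let $x,z$ be real, and let $J$ and $I$ be closed intervals of lengths $H>0$ and $w\in(0,1]$.*

*(i) If $\|ax\|>4/H$ for all integers $1\le a\le4/w$, then some integer $m\in J$ satisfies $mx\in I+\mathbb Z$.*

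*(ii) If also $\|z-ax\|>4/H$ for all integers $|a|\le4/w$, then $m$ can be chosen with $\|mz\|\ge1/6$.*

**Proof.** The hypotheses are open conditions on $(x,z)$ and the conclusions are closed ones. We may therefore assume that $Nx$ and $Nz$ are integers for some integer $N>H$. Put $w_0=H/N$, $w_1=w$ and $A_r=\lfloor4/w_r\rfloor$ for $r=0,1$. Let $F_r(\theta)$ be
$$\Big|\sum_{j=1}^{A_r}\sin\frac{\pi j}{A_r+1}\,e^{2\pi\mathrm ij\theta}\Big|^2,$$
scaled to have integral one on $[0,1]$. The three-term recurrence for the sine gives $\int_0^1F_r(\theta)\cos2\pi\theta\,d\theta=\cos\{\pi/(A_r+1)\}$. Hence
$$\int_0^1F_r(\theta)\sin^2\pi\theta\,d\theta=\sin^2\frac{\pi}{2A_r+2}<\frac{\pi^2w_r^2}{64}.$$
The trigonometric polynomial
$$P(\theta_0,\theta_1,\phi)=F_0(\theta_0)F_1(\theta_1)\Big\{\frac12-\cos2\pi\phi-\frac32\sum_{r=0}^1\frac{\sin^2\pi\theta_r}{w_r^2}\Big\}$$
has degrees at most $A_0$, $A_1$ and $1$. Its constant term exceeds $1/2-3\pi^2/64>0$.

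Let $m^*$ and $\theta^*$ be the centres of $J$ and $I$. Average $P((m-m^*)/N,\,mx-\theta^*,\,mz)$ over $N$ consecutive integers $m$ with $|m-m^*|\le N/2$. A term of frequency $(c,a,b)\ne0$ averages to zero unless $c/N+ax+bz$ is an integer. The hypotheses exclude this, because $|c|/N\le4/H<1/2$.

Thus $P>0$ for some $m$. There $\cos2\pi\phi<1/2$ and $2\|\theta_r\|\le|\sin\pi\theta_r|<w_r$ for $r=0,1$, which proves (ii). For (i), omit the term $\cos2\pi\phi$. ∎

Call $x$ *$(A,B)$-resonant* if $\|ax\|\le B/n$ for some integer $1\le a\le A$. For each $a$, the solutions in $[0,1]$ are covered by $a+1$ intervals of total length at most $2B/n$. An interval $I$ contains at most $n|I|+2$ levels of a column. Therefore, for $1\le A\le B$,
$$\text{a column has at most }6AB\text{ levels that are }(A,B)\text{-resonant}.\tag{1}$$

Any two columns of an $M$-sliceable design form an $M$-sliceable design. It therefore suffices to prove Theorems 2 and 3 for $p=2$. Fix an $(n/d)$-sliceable design with two columns. By adding slices of size one, we see that it contains disjoint Latin hypercube designs of any sizes that are at most $n/d$ and have sum at most $n$.

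Put $k_0=400d$ and $\eta=1/(360k_0)$. From now on $x_1<\dots<x_n$ denote the levels of a column. Call $x_i$ *regular* if it is not $(10^6k_0^2,10^6k_0^3)$-resonant and
$$|n(x_{i+l}-x_i)-l|\le\eta\qquad\text{for }|l|\le37k_0.\tag{2}$$
Nonresonance implies $10^6k_0^3/n<\|x_i\|\le1/2$, so the indices in (2) exist.

For an integer $k$ with $d\le k\le3k_0$, write $T=12k$ and note that $\eta\le0.1/T$. Define
$$J_k=\Big\{\frac{(1-\rho)n}{k}:\ T+1.4\le\frac1\rho\le T+1.5\Big\},\qquad I_k=\Big[\frac{0.1}{kT},\frac{0.2}{kT}\Big],$$
$$J'_k=\Big[\frac n{T+1.6},\frac n{T+1.5}\Big],\qquad I'_k=\Big[\frac{0.7}{T+1.5},\frac{0.8}{T+1.5}\Big].$$
Both pairs $(J,I)$ satisfy
$$4/|I|\le10^4k^2,\qquad4/|J|\le10^4k^3/n.\tag{3}$$
So if $x$ is regular, Lemma 2(i) applies to $x$ and to $-x$ with either pair.

The next lemma extends the forcing of Example 2 to small slices.

**Lemma 3.** *Let $(x,y)$ be a run whose levels are both regular, with $x=x_i$. Let $d\le k\le3k_0$ and $\sigma=\pm1$, and let the integer $m\in J_k$ satisfy $-\sigma mx\in I_k+\mathbb Z$. Then:*

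*(i) the closures of twelve consecutive $m$-bins lie strictly between $x_i$ and $x_{i+\sigma(T+1)}$;*

*(ii) the $m$-bin containing $y$ contains at least $k+1$ levels of the second column;*

*(iii) $\|kmy\|<1/10$.*

**Proof.** We treat $\sigma=1$. The other case is the mirror image, since the inclusions used for the first column are of closed intervals in open ones. Write $km=(1-\rho)n$ and $n/m=k+\omega$. Then
$$0<\omega=\frac{k}{1/\rho-1}\le\frac{k}{T+0.4}<\frac1{12},\qquad \frac{12n}{m}\le T+1-\frac{0.38}{T}.$$
By hypothesis, some multiple $g$ of $1/m$ satisfies $0<n(g-x)\le0.22/T$. Hence $n(g+12/m-x)<T+1-\eta$. By (2), $[g,g+12/m]\subset(x_i,x_{i+T+1})$, which is (i).

Lemma 2(i) gives an integer $m'\in J'_k$ with $m'x\in I'_k+\mathbb Z$. Some multiple $g'$ of $1/m'$ then satisfies $0.7\le n(x-g')\le0.9$. Since $n/m'\le T+1.6$, (2) gives
$$[g',g'+1/m']\subset(x_{i-1},x_{i+T+1}).\tag{4}$$
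We have $m,m'\le n/d$ and $m'\le\rho n=n-km$. The design therefore contains $k$ slices of size $m$ and one of size $m'$, all disjoint.

The slices of size $m$ need $12k=T$ levels in the bins of (i), so they use all of $x_{i+1},\dots,x_{i+T}$. By (4), the slice of size $m'$ must use $x_i$. Thus $(x,y)$ belongs to none of the $k$ slices of size $m$. Each of those slices has a level in the $m$-bin containing $y$, and (ii) follows.

For (iii), let $g''$ be the left end of that bin and put $s=n(y-g'')$. The bin contains $k+1$ consecutive levels that include $y$. Suppose $l$ of them are below $y$. Regularity of $y$ gives
$$l-\eta\le s\le l+\omega+\eta.$$
Now $kmy\equiv s-\rho s\pmod1$ and $0\le\rho s\le\rho n/m=\omega$. Hence $\|kmy\|\le\omega+\eta<1/10$. ∎

**Lemma 4.** *If both levels of a run $(x,y)$ are regular, then $|y^*-x|\le k_0^2/n$ for some $y^*\in\{y,1-y\}$.*

**Proof.** Let $d\le k\le2d$. By Lemma 3(iii), the conclusion of Lemma 2(ii) fails for $(J_k,I_k)$ and $z=ky$. By (3), there are an integer $a_k$ and a real $\epsilon_k$ with
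$$ky\equiv a_kx+\epsilon_k\pmod1,\qquad|a_k|\le4\cdot10^4d^2,\qquad|\epsilon_k|\le8\cdot10^4d^3/n.$$
Taking second differences in $k$ gives, for $d<k<2d$,
$$(a_{k-1}-2a_k+a_{k+1})x+(\epsilon_{k-1}-2\epsilon_k+\epsilon_{k+1})\in\mathbb Z.$$
Since $x$ is not resonant, the first bracket is zero. The second is then an integer of absolute value below one, so it is zero too.

Thus $a_k$ and $\epsilon_k$ are arithmetic progressions with $d$ steps. Their common differences $a$ and $\epsilon$ satisfy
$$y\equiv ax+\epsilon\pmod1,\qquad|a|\le200k_0,\qquad|\epsilon|\le k_0^2/n.$$
Interchanging the columns gives $x\equiv a'y+\epsilon'$ with the same bounds. Hence
$$\|(aa'-1)x\|\le201k_0^3/n,\qquad|aa'-1|\le10^6k_0^2.$$
Nonresonance forces $aa'=1$, so $a=\pm1$. Then $y^*\equiv x\pm\epsilon\pmod 1$ for some $y^*\in\{y,1-y\}$. This congruence is an equality because $\|x\|>|\epsilon|$. ∎

**Proof of Theorem 2.** In a midpoint design, (2) is automatic. By (1), all but $O(d^5)$ runs have two regular levels. Let $(x,y)$ be such a run. Lemma 4 gives $y^*=x+c/n$ with an integer $|c|\le k_0^2$. Suppose $c\ne0$, and let $\sigma$ be its sign.

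For each $k_0\le k\le3k_0$, use Lemma 2(i) to choose $m_k$ as in Lemma 3, and write $km_k=(1-\rho_k)n$. Both $\|km_kx\|$ and $\|km_ky^*\|$ are below $1/10$. Since $km_k(y^*-x)=c-c\rho_k$, we get $\|c\rho_k\|<1/5$. Also
$$|c|\,|\rho_k-\rho_{k+1}|\le k_0^2\,\frac{12.1}{144k^2}<\frac1{10}.$$
The integer nearest to $c\rho_k$ is therefore the same for all these $k$, so $|c|(\rho_{k_0}-\rho_{3k_0})<2/5$. But
$$\rho_{k_0}-\rho_{3k_0}\ge\frac1{13k_0}-\frac1{36k_0}>\frac1{30k_0},$$
and so $|c|<12k_0$.

Now take $k=k_0$ and $m=m_{k_0}$. Then $y^*$ is one of the $T=12k$ midpoint levels strictly between $x=x_i$ and $x_{i+\sigma(T+1)}$. Each of the twelve bins in Lemma 3(i) is longer than $k/n$, so its interior contains at least $k$ of these levels. Hence each contains exactly $k$, none at an endpoint, and one of the bins contains $y^*$.

The midpoint levels and the multiples of $1/m$ are symmetric about $1/2$. So the $m$-bin containing $y$ also has exactly $k$ levels, which contradicts Lemma 3(ii). Therefore $c=0$, and the run is diagonal. ∎

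**Proof of Theorem 3.** By Lemma 4, it suffices to show that a column has $O(d^{7/2}n^{1/2})$ levels that are not regular. We may assume $n>10^6k_0^3$, since otherwise this is trivial. By (1), the number of resonant levels is at most $\min\{n,O(d^5)\}=O(d^{5/2}n^{1/2})$.

For $k_0\le L\le75k_0$ and $1\le i\le n-L$, let $\Delta_L(i)=n(x_{i+L}-x_i)-L$, which lies in $(-1,1)$. We claim that if $\Delta_L(i)>\zeta>0$, then $x_i$ is $(32L/\zeta,32L^2/\zeta)$-resonant. Otherwise Lemma 2(i) gives an integer $m$ with
$$\frac n{L+\zeta/2}\le m\le\frac nL,\qquad-mx_i\in\Big[\frac\zeta{8L},\frac\zeta{4L}\Big]+\mathbb Z.$$
Some multiple $g$ of $1/m$ then satisfies $0<n(g-x_i)<\zeta/2$. The bin $(g,g+1/m]$ lies in $(x_i,x_{i+L})$, so it has at most $L-1$ levels. This is impossible, because the design contains $L$ disjoint slices of size $m$.

By the claim and (1),
$$\sum_i\max\{\Delta_L(i),0\}\le\int_0^1\min\{n,O(d^3\zeta^{-2})\}\,d\zeta=O(d^{3/2}n^{1/2}).$$
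Telescoping gives $|\sum_i\Delta_L(i)|\le L$, so $\sum_i|\Delta_L(i)|=O(d^{3/2}n^{1/2})$ as well. There are $O(d)$ values of $L$, and $1/\eta=O(d)$. Hence only $O(d^{7/2}n^{1/2})$ indices $i$ have $|\Delta_L(i)|>\eta/2$ for some $L$.

Finally, put $L_0=38k_0$. For a nonresonant $x_i$ and $|l|\le37k_0$,
$$n(x_{i+l}-x_i)-l=\Delta_{L_0+l}(i-L_0)-\Delta_{L_0}(i-L_0).$$
So (2) fails for only $O(d^{7/2}n^{1/2})$ nonresonant levels. ∎

### A.3 Small slices

**Proof of Theorem 4.** Fix $h$ in Step 2. As $i$ passes through $q$ consecutive values, the corresponding run visits each product of $K$-bins once. This gives the count $n/q+O(1)$. The last assertion of the theorem follows from the first by letting $K$ grow slowly enough with $n$. It remains to prove $M$-sliceability.

Fix run sizes that are at most $M$. Let $t_m$ be the number of slices of size $m$, and put $W_m=mt_m$, so that $\sum_mW_m=n$. Put $\gamma=1/(2q)$ and $R=20Q/\gamma^2$. All estimates below are uniform in the run sizes. We assign each group $G_i$ with $q\nmid i$ to a size, distribute its runs among the slices of that size, and complete the slices from the main diagonal.

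*(a) Barred sizes.* Call the fractions in $[0,1]$ with denominator at most $M$ *Farey points*. Say that $m$ is *barred* at a level $z$ if one of the following holds:

- $W_m<RM$;
- $z\in(u,v]$ for Farey points $u,v$, at least one of them a multiple of $1/m$, with $W_m(v-u)<R$.

We bound the sum of $W_m$ over the sizes barred at $z$. The first case contributes at most $RM^2$.

Let $f_0$ be the smallest Farey point that is at least $z$, and let $f_0>f_1>f_2>\cdots$ be consecutive Farey points. If $f_l$, $l\ge1$, has reduced denominator $r$, then $f_{l-1}-f_l\ge1/(rM)$. So $f_l$ is a multiple of $1/m$ for at most $M/r\le M^2(f_{l-1}-f_l)$ sizes $m$. A size barred through its multiple $u=f_l$ has $W_m<R/(f_0-f_l)$. These sizes contribute at most
$$RM^2\sum_{l\ge1}\frac{f_{l-1}-f_l}{f_0-f_l}\le RM^2\Big(1+\log\frac1{f_0-f_1}\Big)\le RM^2(1+2\log M).$$
The same bound holds for the sizes barred through $v$. Hence the sizes barred at one or more of the $Q$ levels of a group have $\sum W_m=o(n)$.

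*(b) Assigning groups to sizes.* For each $i$ with $q\nmid i$, divide a unit weight in proportion to $W_m$ among the sizes barred at no level of $G_i$. For large $n$, the weights satisfy $w_{im}\le(1+\gamma)W_m/n$.

We round them by the slot method of Shmoys and Tardos (1993). For each $m$, lay segments of lengths $w_{im}$ end to end in order of $i$, and cut the line into slots of length one. The overlaps form a fractional matching of groups with slots that covers every group. Hall's theorem gives an integral matching that covers every group and uses only positive overlaps. Assign each group to the size of its slot.

Among consecutive indices, the number of groups assigned to $m$ is at most $\sum w_{im}+2$. Among $\ell$ consecutive indices, at most $(1-2\gamma)\ell+1$ are not multiples of $q$. For each $h$, the levels $z(i,h)$ in an interval $J$ have consecutive indices, and there are at most $n|J\cap(h/Q,(h+1)/Q)|+1$ of them. Summing over $h$ shows that
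$$J\text{ contains at most }(1-\gamma)W_m|J|+5Q\text{ levels of groups assigned to }m.\tag{5}$$
Every size that receives a group has $t_m\ge R$.

*(c) Distributing the runs.* First let $m\le m_0$, so that $m$ divides $Q$. Split each group assigned to $m$ according to the residue of $h$ modulo $Q/m$. Each part has one level in every $m$-bin in every column, so it is a complete slice. By (5), this uses at most $(1-\gamma)t_m+5Q\le t_m$ slices.

Now let $m>m_0$. Split each group assigned to $m$ according to the residue of $h$ modulo $Q/K$, and call the parts *blocks*. A block has the same $K$ levels in every column. They are at least $1/K-1/n>1/m$ apart, so they lie in different $m$-bins.

Represent a block by the point $(i-1/2)/n+h/Q$ on the circle $\mathbb R/(K^{-1}\mathbb Z)$. Two blocks with levels in a common $m$-bin are within distance $\lambda=1/m+1/n$. A closed arc of length $\lambda$ lifts to an interval in $[0,1)$. Every block on the arc has a level in that interval or within $1/n$ to its left. By (5), the arc holds at most
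$$b=\lfloor(1-\gamma)t_m\rfloor+5Q+2$$
blocks.

What remains is a circular-arc colouring problem (compare Tucker, 1975), which we solve directly. Add dummy points for as long as every closed arc of length $\lambda$ holds at most $b$ points. Each point of the circle then lies on such an arc holding exactly $b$ points. Since $2q\cdot3\lambda\le12q/m<1/K$, there are $2q$ disjoint arcs of this kind. The total number of points is therefore $F\ge2qb$.

Cut the cyclic list of points into $\lfloor F/b\rfloor\ge1/\gamma$ stretches of lengths as equal as possible. Each length is at least $b$ and at most
$$(1+\gamma)b+1\le(1-\gamma^2)t_m+10Q+5\le t_m.$$
Label the points of each stretch $1,2,\dots$, and put the blocks labelled $j$ into the $j$th slice of size $m$. Points with equal labels are at least $b$ places apart in both directions, so no arc of length $\lambda$ contains two of them. Thus no bin of a slice is used twice.

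*(d) Completing the slices.* Each slice now occupies the same bins in all columns, and all unassigned runs have the form $(z,\dots,z)$. It suffices to match the empty bins with the equally many unassigned levels in one column.

Let $I=(u,v]$ be a connected component of a union of empty bins. Its ends are Farey points, and $|I|\ge1/M$. Suppose $I$ contains $P$ levels and $N$ bins of the slices, whether empty or not. Let $Z$ count the assigned levels in $I$ whose bin, in their own slice, is not contained in $I$. Hall's condition for $I$ is
$$Z\le P-N.$$
If $Z=0$, this follows from Lemma 1.

Otherwise, let $U_m$ be the part of $I$ not covered by $m$-bins contained in $I$. Since $N=\sum_mW_m(|I|-|U_m|)$ and $P\ge n|I|-1$,
$$P-N\ge\sum_mW_m|U_m|-1.\tag{6}$$
If $[u,v]$ contains no multiple of $1/m$, regard $U_m=I$ as a single piece. Otherwise $U_m$ consists of the pieces $(u,g]$ and $(g',v]$, where $g$ and $g'$ are the first and last such multiples.

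Let $J$ be a piece of $U_m$ that contains a level assigned to size $m$. Since $m$ is not barred at that level, $W_m|J|\ge R$ in both cases. By (5), the number of such levels in $J$ is at most
$$W_m|J|-\gamma R+5Q\le W_m|J|-1.$$
Every level counted by $Z$ lies in such a piece, and there is at least one such piece. Hence $Z\le\sum_mW_m|U_m|-1$, and (6) gives Hall's condition. ∎
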